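# Weakly continuous extension of Lipschitz operators from pointwise constraint sets in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inertial subgradient extragradient methods evaluate the operator of a variational inequality outside the feasible set. We ask how regular a Lipschitz, sequentially weakly continuous operator can be made there if weak continuity is to be kept. We study the feasible sets $L^2((0,1);K)$, where $K\subset\mathbb R^d$ is closed and convex. Every such operator has a weakly continuous extension that is uniformly continuous on bounded sets if and only if the recession cone of $K$ is a linear subspace. In particular, this fails on the cone of nonnegative functions, even for strongly monotone operators. When the condition holds, the extension can be chosen $1/2$-Hölder on bounded sets, and the exponent $1/2$ is optimal for a compact set $K\subset\mathbb R^3$. For nondegenerate boxes and Euclidean balls the optimal exponent is $2/3$. Lipschitz, weakly continuous extensions exist for all such operators only when $K$ is affine.

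*Keywords:* Variational Inequalities, Sequential Weak Continuity, Kirszbraun Theorem, Hölder Extension, Pointwise Constraints

*2020 MSC:* 47H05, 47J20, 54C20, 46T20, 60G44

## 1 Introduction

Let $\mathcal A$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal T:\mathcal E\to\mathcal E$. The *variational inequality problem* reads

$$\text{find } x^*\in\mathcal A \text{ such that } \langle \mathcal T(x^*),y-x^*\rangle\ge 0\quad\text{for all } y\in\mathcal A. \tag{VIP}$$

Wairojjana, Muangchoo and Pakkaranang [14] study it under four conditions:

- $(\mathcal T1)$ (VIP) has a solution;
- $(\mathcal T2)$ $\mathcal T$ is pseudomonotone on $\mathcal A$;
- $(\mathcal T3)$ $\mathcal T$ is Lipschitz on $\mathcal A$;
- $(\mathcal T4)$ $u_n\rightharpoonup u$ in $\mathcal E$ implies $\mathcal T(u_n)\rightharpoonup\mathcal T(u)$.

Throughout, *weakly continuous* has the sequential meaning of $(\mathcal T4)$.

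Their method descends from those of Korpelevich [7] and Censor, Gibali and Reich [3]. It has the form

$$\begin{cases} w_n=(1-\delta_n)[u_n+\alpha_n(u_n-u_{n-1})],\\ y_n=P_{\mathcal A}(w_n-\zeta_n\mathcal T(w_n)),\\ u_{n+1}=P_{\mathcal E_n}(w_n-\zeta_n\mathcal T(y_n)),\end{cases}\tag{1.1}$$

where $P$ denotes metric projection and $\mathcal E_n\supset\mathcal A$ is a half-space. The analysis uses the estimate

$$\|\mathcal T(w_n)-\mathcal T(y_n)\|\le L\|w_n-y_n\| \tag{1.2}$$

to bound the step sizes from below [14, (3.3)]. To identify weak cluster points it uses the implication [14, (3.33)]

$$\|w_n-y_n\|\to0\ \Longrightarrow\ \|\mathcal T(w_n)-\mathcal T(y_n)\|\to0. \tag{1.3}$$

The point $w_n$ need not be feasible, so $(\mathcal T3)$ does not cover these pairs. However, (VIP) depends only on the values of $\mathcal T$ on $\mathcal A$, and the other values may be changed. Both Kirszbraun's theorem [6] and the formula $\mathcal T\circ P_{\mathcal A}$ give a Lipschitz operator on $\mathcal E$, but neither need preserve $(\mathcal T4)$. This leads to the following question:

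*"Can an operator satisfying $(\mathcal T1)$–$(\mathcal T4)$ always be redefined outside the feasible set so that it stays weakly continuous and becomes Lipschitz, or at least uniformly continuous on bounded sets?"*

The closest results we know are positive. Matoušková [9] proved that a bounded, weakly continuous, Lipschitz *real-valued* function on a weakly closed subset of a reflexive space has an extension with both continuity properties. Benyamini [2] constructed a retraction of $\ell_2$ onto its unit ball that is both weakly and uniformly continuous; see also Kim and Lee [5]. Composing with it answers the uniform continuity question for a ball. In the negative direction, Naor [10] found Lipschitz maps with no uniformly continuous extension, for a pair of Banach spaces to which Kirszbraun's theorem does not apply.

We answer the question for the usual feasible sets of optimal control and complementarity theory:

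$$\mathcal E=L^2((0,1);\mathbb R^d),\qquad \mathcal A=\{f\in\mathcal E: f\in K\text{ a.e.}\}, \tag{1.4}$$

where $K\subset\mathbb R^d$ is nonempty, closed and convex. The answer depends on the recession cone $\operatorname{rec}K$.

1. If $\operatorname{rec}K$ is not a linear subspace, there is a strongly monotone operator for which every weakly continuous redefinition violates (1.3) along some bounded sequences.
2. If $\operatorname{rec}K$ is a linear subspace, there is always a weakly continuous redefinition that is $1/2$-Hölder on bounded sets. No larger exponent works for all such $K$.
3. If $K$ is a box or a Euclidean ball, the exponent improves to $2/3$. No non-affine $K$ allows a modulus $o(t^{2/3})$ for all operators.

Section 2 collects the tools. Section 3 constructs the extensions and the counterexamples. Section 4 illustrates the results and states their limits.

## 2 Preliminaries

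From now on $\mathcal E$ and $\mathcal A$ are given by (1.4). We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, $\#$ for cardinality and $\operatorname{avg}$ for the mean over a finite set. Constants $C,C_0,c_0$ are absolute, while $C_K$ and $c_K$ depend only on $K$.

Sums, compositions and uniform limits of weakly continuous maps are weakly continuous. A map into $\ell_2$ is weakly continuous if it is bounded on bounded sets and its coordinates are weakly continuous.

Recall that $\operatorname{rec}K=\{v: K+tv\subset K\text{ for all }t\ge0\}$.

**Lemma 2.1.** [12, §8] If $\operatorname{rec}K$ is a linear subspace $H_1$, then $K=K_0+H_1$, where $K_0=K\cap H_1^\perp$ is compact.

**Lemma 2.2.** If $K$ is not affine, there are $z\in K$ and $u,v\in\mathbb R^d$ such that
$$\langle u,x-z\rangle\ge0\ \ (x\in K),\qquad \langle u,v\rangle=1,\qquad z+v\in K.$$
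If $\operatorname{rec}K$ is not a linear subspace, one can take $v\in\operatorname{rec}K$.

**Proof.** Take $x_0\in\operatorname{aff}K\setminus K$, and put $z=P_K(x_0)$ and $u=z-x_0$. The function $\langle u,\cdot-z\rangle$ is nonnegative on $K$ and nonzero at $x_0$. Hence it is positive at some $z+v\in K$, and we rescale $u$.

For the last assertion, choose $v\in\operatorname{rec}K$ with $-v\notin\operatorname{rec}K$. We may then take $x_0=x_1-tv$ with $x_1\in K$ and $t>0$. Now $0\le\langle u,x_1-z\rangle=t\langle u,v\rangle-|u|^2$, so $\langle u,v\rangle>0$. $\square$

Let $(W_t)_{0\le t\le1}$ be a real Brownian motion with its usual filtration $(\mathcal F_t)$. Let $U$ be the standard normal distribution function evaluated at $W_1$, so that $U$ is uniform on $(0,1)$. For $f\in\mathcal E$ put $X_t^f=\mathbb E[f(U)\mid\mathcal F_t]$.

**Lemma 2.3.** The martingale $X=X^f$ has the following properties.

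(i) It has a continuous version $X_t=X_0+\int_0^tZ\,dW$, with $X_0$ deterministic, and $\mathbb E\sup_{t'\le t}|X_{t'}|^2\le4\mathbb E|X_t|^2$.

(ii) For stopping times $\nu\le\tau\le1$, we have $\mathbb E\int_\nu^\tau|Z|^2dt=\mathbb E(|X_\tau|^2-|X_\nu|^2)$.

(iii) For $0<t<1$, the linear map $f\mapsto X_t^f$ is compact from $\mathcal E$ to $L^2(\mathbb P;\mathbb R^d)$.

**Proof.** Parts (i) and (ii) are martingale representation, Doob's inequality and optional stopping [11]. For (iii), let $h_j$ be the normalized Hermite polynomials. Conditional expectation sends the orthonormal basis $h_j(W_1)$ to the orthogonal vectors $t^{j/2}h_j(W_t/\sqrt t)$, whose norms tend to zero. $\square$

The next map is a softened form of Benyamini's coordinate truncation [2].

**Lemma 2.4.** There is a weakly continuous, $3$-Lipschitz map $\Pi:\mathcal E\to\mathcal E$ with $\|\Pi(x)\|\le2$ for all $x$, and $\Pi(x)=x$ for $\|x\|\le1$.

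**Proof.** Identify $\mathcal E$ with $\ell_2$ and set
$$\Pi(x)_j=\chi_j(x)x_j,\qquad \chi_j(x)=\min\{1,(2-|(x_1,\dots,x_j)|)_+\}.$$
The set $I(x)=\{j:\chi_j(x)>0\}$ is an initial segment of $\mathbb N$, and $\sum_{j\in I(x)}x_j^2\le4$. This gives all claims except the Lipschitz bound. For that, assume by symmetry that $I(x')\subset I(x)$ and write
$$\Pi(x)_j-\Pi(x')_j=(\chi_j(x)-\chi_j(x'))x_j+\chi_j(x')(x_j-x_j').$$
The first term is supported on $I(x)$ and has norm at most $2\|x-x'\|$. The second has norm at most $\|x-x'\|$. $\square$

## 3 Main Results

We first build weakly continuous substitutes for $P_{\mathcal A}$. Truncating a function by stopping its Brownian martingale is a classical device, used for instance by Varopoulos [13]. The damping by a running extremum is modelled on the martingales of Azéma and Yor [1].

**Construction 1**

**Step 0:** Assume $\mathbb B\subset K\subset\kappa\mathbb B$ and fix $s\in(0,1]$. Put
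$$K_s=K+s\mathbb B\subset(1+s)K,\qquad \gamma(x)=(1-\operatorname{dist}(x,K)/s)_+.$$

**Step 1:** For $f\in\mathcal E$, with $X=X^f$ and $Z$ as in Lemma 2.3, set
$$\chi_t=\min_{t'\le t}\gamma(X_{t'}),\qquad M_t=P_{K_s}(X_0)+\int_0^t\chi Z\,dW.$$

**Step 2:** Define $R_sf\in\mathcal E$ by $(R_sf)(U)=(1+s)^{-1}\mathbb E[M_1\mid U]$.

**Lemma 3.1.** The map $R_s$ is weakly continuous, takes values in $\mathcal A$, and satisfies $R_sy=y/(1+s)$ for $y\in\mathcal A$. Its Lipschitz constant is at most $C\kappa/s$. If $K=\mathbb B$, it is at most $C/\sqrt s$.

**Proof.** *Range.* If $X_0\notin K_s$, then $\chi\equiv0$ and $M_1\in K_s$. Otherwise let $\tau_r=\inf\{t:\gamma(X_t)\le r\}$, with $\inf\emptyset=\infty$. The processes $\frac1m\sum_{j=1}^m\mathbf 1_{\{t<\tau_{j/m}\}}$ converge uniformly to $\chi_t$. Hence $M_1$ is the $L^2$ limit of $\frac1m\sum_{j=1}^m X_{\tau_{j/m}\wedge1}$. These averages lie in $K_s$ by path continuity and convexity. Thus $M_1\in K_s$ and $R_sf\in\mathcal A$.

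If $f\in\mathcal A$, then $X$ stays in $K$. So $\chi\equiv1$ and $M_1=f(U)$.

*Lipschitz bound.* Let primes refer to a second function $f'$. Fix $t_0\le1$ and put $D=\sup_{t\le t_0}|X_t-X_t'|$. We have
$$|\chi Z-\chi'Z'|\le|Z-Z'|+(\chi-\chi')_+|Z|+(\chi'-\chi)_+|Z'|. \tag{3.1}$$
For $0<r\le1$ let
$$\tau=t_0\wedge\inf\{t:\gamma(X_t)=0\},\qquad \nu_r=\inf\{t:\gamma(X_t)-\gamma(X_t')\ge r\}.$$
Suppose that $t<t_0$ and $\chi_t-\chi_t'\ge r$. Then $t<\tau$ because $\chi_t>0$. Also $\nu_r\le t$, as one sees at a time where the minimum defining $\chi_t'$ is attained. Lemma 2.3(ii) therefore gives
$$I:=\mathbb E\int_0^{t_0}(\chi-\chi')_+^2|Z|^2dt\le\int_0^12r\,\mathbb E\big[\mathbf 1_{\{\nu_r<\tau\}}(|X_\tau|^2-|X_{\nu_r}|^2)\big]dr .$$
On $\{\nu_r<\tau\}$ we have $X_\tau\in K_s$, $D\ge sr$ and $X'_{\nu_r}\notin K$. The first two facts yield $I\le4\kappa^2s^{-2}\mathbb ED^2$.

If $K=\mathbb B$, the third fact gives $|X_{\nu_r}|^2\ge1-2D$, while $|X_\tau|^2\le1+3s$. In this case
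$$I\le\mathbb E\big[(3s+2D)\min\{1,D^2/s^2\}\big]\le5s^{-1}\mathbb ED^2.$$
The last term of (3.1) is treated symmetrically. Itô's isometry and Doob's inequality now give
$$\|M_{t_0}-M'_{t_0}\|_2\le L_s\|X_{t_0}-X'_{t_0}\|_2, \tag{3.2}$$
where $L_s=C\kappa/s$ in general and $L_s=C/\sqrt s$ for the ball. Taking $t_0=1$ proves the Lipschitz bounds.

*Weak continuity.* Let $f^j\rightharpoonup f$ and $g\in\mathcal E$. For $0<t<1$,
$$(1+s)\langle R_sf^j-R_sf,g\rangle=\mathbb E\langle M_t^j-M_t,X_t^g\rangle+\mathbb E\langle M_1^j-M_1,X_1^g-X_t^g\rangle.$$
The first term tends to zero by (3.2) and Lemma 2.3(iii). The second is at most $4\kappa\|X_1^g-X_t^g\|_2$ in absolute value, and this tends to zero as $t\to1$. $\square$

**Theorem 3.2.** Suppose that $\operatorname{rec}K$ is a linear subspace. Every $L$-Lipschitz, weakly continuous map $\mathcal T:\mathcal A\to\mathcal E$ has a weakly continuous extension $\mathcal S:\mathcal E\to\mathcal E$ such that
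$$\|\mathcal S(w)-\mathcal S(w')\|\le C_KL\big(\|w-w'\|+\|w-w'\|^\alpha\big)\qquad(w,w'\in\mathcal E), \tag{3.3}$$
with $\alpha=1/2$. If $K$ is a Euclidean ball or a box (a product of compact intervals), one can take $\alpha=2/3$.

**Proof.** We may assume $L>0$. Put $\beta=1/2$ for balls and boxes, and $\beta=1$ otherwise. We claim that for $m\ge0$ there are weakly continuous maps $\widetilde R_m:\mathcal E\to\mathcal A$ with
$$\operatorname{Lip}(\widetilde R_m)\le C_K2^{\beta m},\qquad \|\widetilde R_my-y\|\le C_K2^{-m}\quad(y\in\mathcal A). \tag{3.4}$$
Translations and dilations of $K$ affect only the constants. For balls, use Lemma 3.1 with $s=2^{-m}$. For boxes, do so in each coordinate, with a constant map for each degenerate interval.

In general, write $K=K_0+H_1$ as in Lemma 2.1. We may assume that $K_0$ contains the unit ball of its linear span $H_0$. Then take $\widetilde R_mf=R_{2^{-m}}(P_{H_0}f)+P_{H_1}f$, where $R_s$ is built for $K_0\subset H_0$ and the projections act pointwise. This proves the claim.

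Let $\Delta_m=\mathcal T\circ\widetilde R_{m+1}-\mathcal T\circ\widetilde R_m$ and $\rho_m=2C_KL2^{-m}$. Define
$$\mathcal S(w)=\mathcal T(\widetilde R_0w)+\sum_{m\ge0}\rho_m\Pi\big(\Delta_m(w)/\rho_m\big).$$
The series converges uniformly, so $\mathcal S$ is weakly continuous. On $\mathcal A$ we have $\|\Delta_m\|\le\rho_m$, so the series telescopes and $\mathcal S=\mathcal T$ there. For $t=\|w-w'\|$, Lemma 2.4 and (3.4) give, with a larger $C_K$,
$$\|\mathcal S(w)-\mathcal S(w')\|\le C_KL\Big(t+\sum_{m\ge0}\min\{2^{-m},2^{\beta m}t\}\Big).$$
The sum is at most $Ct^{1/(1+\beta)}$, which proves (3.3). $\square$

We turn to the lower bounds. A *datum* for $K$ consists of $z\in K$, $a\in\mathbb R^d$, an integer $n\ge4$, and a pair $(Y,V)$ of finitely valued random vectors in $\mathbb R^d$, such that
$$z+Y\in K,\qquad\langle V,x-z\rangle\le\langle a,x-z\rangle\quad(x\in K), \tag{3.5}$$
$$\mathbb E\langle V,Y\rangle=\langle a,\mathbb EY\rangle=1,\qquad\langle\mathbb EV,\mathbb EY\rangle\le\tfrac14,\qquad\mathbb E|V|^2\le|a|^2/n. \tag{3.6}$$

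The idea is that, by (3.5), a feasible function cannot oscillate without leaving a small trace in its local means. An operator on $\mathcal A$ can read these traces and so predict oscillations of arbitrarily high frequency. A nearby infeasible function has the same oscillations and no traces, so a weakly continuous extension cannot make the prediction there. The main difficulty is to use each trace at $n$ scales while keeping control of the Lipschitz constant.

**Construction 2**

**Step 0:** Fix a datum and translate so that $z=0$. Let $\Sigma=\{0,1\}^n$, ordered lexicographically, and let $N=2^n$. Elements of $\Sigma$ serve both as *times* $i$ and as *labels* $\lambda$.

A *block of level* $\ell$ is the set of words with a given prefix of length $\ell$. A block $J$ of level less than $n$ has a first half $J^-$ and a second half $J^+$. A *square* is a product of two blocks of equal level. Any two blocks, and any two squares, are nested or disjoint. A *code* is a map $c:\Sigma\to\Sigma$ that sends each block into a block of the same level.

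Fix a sequence $(\lambda_k)_{k\ge1}$ in which every label occurs infinitely often. Let $\Lambda(J,k)$ be the block that contains $\lambda_k$ and has the same level as $J$.

**Step 1:** On the probability space $(0,1)$, choose the following objects, all mutually independent:

- a uniformly distributed element $\iota$ of $\Sigma$;
- events $G_\lambda$, $\lambda\in\Sigma$, of probability $1/n$;
- copies $(Y_k,V_k)$, $k\ge1$, of $(Y,V)$.

Put $\Omega_{i,\lambda}=\{\iota=i\}\cap G_\lambda$ and define the linear functionals
$$\theta_{i,\lambda}(f)=\mathbb E[\langle a,f\rangle\mid\Omega_{i,\lambda}],\qquad\xi_{i,k}(f)=\mathbb E[\langle V_k,f\rangle\mid\Omega_{i,\lambda_k}].$$

**Step 2:** For $j=0,1,2$ let $\varphi_j(x)=\min\{1,(4x-j)_+\}$. Define the following functions of $f$, an empty maximum being zero:
$$b_{i,k}=\Big(\varphi_2(\xi_{i,k})-\max_{k'<k}\varphi_1(\xi_{i,k'})\Big)_+,$$
$$q_{J,k}=\max_{\substack{c\text{ a code}\\ c(J)\subset\Lambda(J,k)}}\ \operatorname*{avg}_{i\in J^-}\sum_{\substack{k'\le k\\ \lambda_{k'}=c(i)}}b_{i,k'},\qquad p_{J,k}=\operatorname*{avg}_{i\in J^+}\ \max_{\lambda\in\Lambda(J,k)^+}\varphi_1(\theta_{i,\lambda}).$$

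**Step 3:** Let $F$ have the coordinates
$$F_{J,i,k}=N^{-1/2}\,b_{i,k}\,\varphi_2(q_{J,k})\,\varphi_0(p_{J,k}),$$
where $J$ is a block of level less than $n$, $i\in J^-$ and $k\ge1$.

**Lemma 3.3.** The map $F:\mathcal E\to\ell_2$ is weakly continuous and satisfies $\|F(f)\|\le C_0\sqrt n\,|a|\,\|f\|$ on $\mathcal E$. Moreover,
$$\|F(f)-F(f')\|\le C_0\sqrt n\,|a|\,\|f-f'\|\qquad(f,f'\in\mathcal A).$$

**Proof.** *Elementary bounds.* Write $\|h\|_i^2=\mathbb E[|h|^2\mid\iota=i]$, so that $\|h\|^2=N^{-1}\sum_i\|h\|_i^2$. By independence, (3.6) and the Cauchy–Schwarz inequality, $|\xi_{i,k}(h)|\le|a|\|h\|_i$.

The Gram matrix of the functions $n\mathbf 1_{G_\lambda}$ has diagonal entries $n$ and off-diagonal entries $1$. Hence, for every set $\Lambda$ of at most $n$ labels,
$$\sum_{\lambda\in\Lambda}\theta_{i,\lambda}(h)^2\le2n|a|^2\|h\|_i^2. \tag{3.7}$$

If $b_{i,k}>0$, then $\xi_{i,k}>1/2$, which forces $b_{i,k'}=0$ for all $k'>k$. So for each $i$ at most one $b_{i,k}$ is nonzero, and it is at most $1$. For $f,f'\in\mathcal E$ and $h=f-f'$ it follows that
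$$\sum_k|b_{i,k}(f)-b_{i,k}(f')|\le16|a|\|h\|_i,\qquad |q_{J,k}(f)-q_{J,k}(f')|\le16|a|\operatorname*{avg}_{i\in J^-}\|h\|_i .$$
Put $B_{J,i,k}=b_{i,k}\varphi_2(q_{J,k})$ and $\Psi_{J,k}=\varphi_0(p_{J,k})$, and let primes denote values at $f'$. We have $|B-B'|\le|b-b'|+4b|q-q'|$, and each time lies in at most $n$ of the sets $J^-$. Jensen's inequality therefore gives
$$N^{-1}\sum_{J,i,k}|B-B'|^2\le Cn|a|^2\|h\|^2. \tag{3.8}$$
Taking $f'=0$ gives the bound on $\|F(f)\|$. Each coordinate of $F$ is a continuous function of finitely many bounded linear functionals, so $F$ is weakly continuous.

Now let $f,f'\in\mathcal A$. We have
$$|B\Psi-B'\Psi'|\le|B-B'|+B(\Psi'-\Psi)_++B'(\Psi-\Psi')_+ .$$
By (3.8) and symmetry, it remains to prove that
$$\sum_{J,i,k}B^2(\Psi'-\Psi)_+^2\le Cn|a|^2\sum_i\|h\|_i^2. \tag{3.9}$$

*Critical squares.* All notions in this part refer to $f$. Call $(i,\lambda_k)\in\Sigma^2$ a *mark* if $b_{i,k}>0$. Each time carries at most one mark. Since $f\in\mathcal A$, condition (3.5) gives $\theta_{i,\lambda_k}\ge\xi_{i,k}$. Hence $\varphi_1(\theta_{i,\lambda})=1$ at every mark $(i,\lambda)$.

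Call $J$ *critical* if $q_{J,k}>1/2$ and $p_{J,k}<1/4$ for some $k$. Only such pairs $(J,k)$ contribute to (3.9). Put $\Lambda_J=\Lambda(J,k)$, and call $Q_J=J^+\times\Lambda_J^+$ a *critical square*. The two inequalities imply the following.

(a) There are a code $c$ with $c(J)\subset\Lambda_J$ and a set $\Gamma\subset J^-$ with $\#\Gamma>\#J^-/2$, such that $(i,c(i))$ is a mark for every $i\in\Gamma$.

(b) The square $Q_J$ contains fewer than $\#J^+/4$ marks.

By (a), $\Lambda_J$ does not depend on the choice of $k$. The *depth* of a point of $\Sigma^2$ is the number of critical squares containing it. Let $g(J)$ be the number of critical squares strictly containing $Q_J$. These are exactly the critical squares that contain $J\times\Lambda_J$.

**Claim A.** *If $J$ is critical, then $J\times\Lambda_J$ contains at least $\#J/8$ marks of depth exactly $g(J)$.*

Take $c$ and $\Gamma$ from (a). Suppose that $i\in\Gamma$ and that $(i,c(i))$ has depth greater than $g(J)$. Then this point lies in a critical square $Q_I$ strictly inside $J\times\Lambda_J$, and $I^+\subset J^-$. Since $c$ is a code, $c(I^+)\subset\Lambda_I^+$. Thus (b), applied to $I$, gives $\#(\Gamma\cap I^+)<\#I^+/4$.

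Summing over the maximal blocks $I^+$ that arise, we find at most $\#J^-/4$ such times $i$. At least $\#J^-/4=\#J/8$ elements of $\Gamma$ remain, which proves the claim.

**Claim B.** *Let $J$ be critical. For $m\ge1$, let $E_m$ be the set of times $i$ for which some $(i,\lambda)\in Q_J$ has depth at least $g(J)+m$. Then $\sum_m m^2\,\#E_m\le C\,\#J^+$.*

Let $\mu_m$ be the number of marks in $Q_J$ of depth at least $g(J)+m$. Then $\mu_m\le\#E_m\le\#J^+$. The critical squares through a point form a chain. Hence $E_{m+1}$ is covered by the critical blocks $I$ with $Q_I\subsetneq Q_J$ and $g(I)=g(J)+m$. For these blocks, $I\times\Lambda_I\subset Q_J$. Applying Claim A to the maximal ones, which are disjoint, we get
$$\mu_{m+1}\le\#E_{m+1}\le8(\mu_m-\mu_{m+1}).$$
Therefore $\mu_{m+1}\le\frac89\mu_m$ and $\#E_{m+1}\le8(\frac89)^{m-1}\#J^+$. The claim follows.

*Proof of (3.9).* For critical $J$ and $i\in J^+$, choose $\lambda(J,i)\in\Lambda_J^+$ that maximizes $|\theta_{i,\lambda}(h)|$, and call the maximum $x_{J,i}$. Write the depth of $(i,\lambda(J,i))$ as $g(J)+m_{J,i}$, where $m_{J,i}\ge1$.

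By Claim B, $\sum_{i\in J^+}m_{J,i}^2\le C\#J^+$. By the Cauchy–Schwarz inequality, the contribution of $J$ to the left side of (3.9) is at most
$$256\,\#J^-\Big(\operatorname*{avg}_{i\in J^+}x_{J,i}\Big)^2\le C\sum_{i\in J^+}\frac{x_{J,i}^2}{m_{J,i}^2}.$$
Fix $i$. At most $n$ labels occur among the $\lambda(J,i)$. Blocks $J$ that give the same label have nested squares, and hence distinct values of $m_{J,i}$. Since $\sum_m m^{-2}<2$, inequality (3.7) yields
$$\sum_{J\text{ critical},\ i\in J^+}\frac{x_{J,i}^2}{m_{J,i}^2}\le4n|a|^2\|h\|_i^2.$$
Summing over $i$ proves (3.9). $\square$

The geometric decay in Claim B is in the spirit of the John–Nirenberg lemma [4]. The next proof is an adversary argument of the kind used in online learning [8].

**Lemma 3.4.** For every weakly continuous $S:\mathcal E\to\ell_2$, there are $y\in\mathcal A$ and $w\in\mathcal E$ with
$$\|y\|^2=\frac{\mathbb E|Y|^2}{n},\qquad\|w-y\|=\frac{|\mathbb EY|}{\sqrt n},\qquad\|S(w)-F(y)\|\ge\frac{\sqrt n}{9}.$$

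**Proof.** We shall choose a bit $\sigma_J\in\{0,1\}$ for each block $J$ of level $\ell<n$. These bits define a code $c$: for $i\in J$, letter number $\ell+1$ of $c(i)$ is $0$ if $i\in J^-$, and is $\sigma_J$ if $i\in J^+$. We shall also choose integers $k_i$, strictly increasing in $i$, with $\lambda_{k_i}=c(i)$. Put
$$y=\sum_iY_{k_i}\mathbf 1_{\Omega_{i,c(i)}},\qquad w=\sum_i(Y_{k_i}-\mathbb EY)\mathbf 1_{\Omega_{i,c(i)}}.$$
For any such choices, $y\in\mathcal A$ and the two stated equalities hold.

We compute $F(y)$. By (3.6), $\xi_{i,k_i}(y)=1$ and $\xi_{i,k}(y)\le1/4$ for $k\ne k_i$. Hence $b_{i,k_i}(y)=1$. Also $\theta_{i,\lambda}(y)$ equals $1$ for $\lambda=c(i)$, and equals $1/n\le1/4$ otherwise. If $i$ is the $r$th element of $J^-$, it follows that
$$p_{J,k_i}(y)=\sigma_J,\qquad q_{J,k_i}(y)\ge r/\#J^-.$$
Let $\pi_J$ be the projection onto those coordinates $(J,i,k_i)$ for which $r\ge\frac34\#J^-$. Let $e_J$ equal $N^{-1/2}$ on these coordinates and zero elsewhere. Then
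$$\pi_JF(y)=\sigma_Je_J,\qquad\|e_J\|^2\ge\#J/(8N).$$

Now make the choices in increasing order of $i$, and let $\widetilde w$ denote the part of the sum $w$ chosen so far. Once all times in $J^-$ have been treated, $\pi_J$ and $e_J$ are known, and $\sigma_J$ has not yet been used. By the triangle inequality we can then choose $\sigma_J$ so that
$$\|\pi_JS(\widetilde w)-\sigma_Je_J\|>\tfrac13\|e_J\|. \tag{3.10}$$
When time $i$ is reached, $c(i)$ is already determined. The functions $(Y_k-\mathbb EY)\mathbf 1_{\Omega_{i,c(i)}}$ are bounded and orthogonal, so they tend weakly to zero as $k\to\infty$. Since $S$ is weakly continuous and each $\pi_J$ has finite rank, a sufficiently large $k_i$ with $\lambda_{k_i}=c(i)$ preserves all the inequalities (3.10) obtained so far.

At the end, (3.10) holds for every $J$ with $\widetilde w=w$. Thus
$$\|S(w)-F(y)\|^2\ge\frac1{72}\sum_J\frac{\#J}{N}=\frac n{72}.\qquad\square$$

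**Lemma 3.5.** Let $(z_j,a_j,n_j,Y^{(j)},V^{(j)})$, $j\ge1$, be data for $K$, with $(z_j)$ bounded. There are $\bar z\in\mathcal A$ and an operator $\mathcal T$, satisfying $(\mathcal T1)$–$(\mathcal T4)$ and strongly monotone on $\mathcal A$, with the following property. For every weakly continuous $\mathcal S:\mathcal E\to\mathcal E$ that equals $\mathcal T$ on $\mathcal A$, there are $y_j\in\mathcal A$ and $w_j\in\mathcal E$ such that
$$\|y_j-\bar z\|^2=\frac{\mathbb E|Y^{(j)}|^2}{2^jn_j},\qquad t_j:=\|w_j-y_j\|=\frac{|\mathbb EY^{(j)}|}{\sqrt{2^jn_j}},\qquad\|\mathcal S(w_j)-\mathcal S(y_j)\|\ge\frac{c_0}{2^{j/2}|a_j|}-2t_j,$$
where $c_0=1/(9C_0)$.

**Proof.** Let $F_j$ be the map built from the $j$th datum, translated back by $z_j$ and divided by $C_0\sqrt{n_j}|a_j|$. It is $1$-Lipschitz on $\mathcal A$, and $\|F_j(f)\|\le\|f-z_j\|$ on $\mathcal E$.

Split $(0,1)$ into intervals of lengths $2^{-j}$, and let $\bar z$ equal $z_j$ on the $j$th interval. Let $f^{(j)}$ be the restriction of $f$ to that interval, rescaled to $(0,1)$. Identify the Hilbert sum of countably many copies of $\ell_2$ with $\mathcal E$, and set
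$$\mathcal T_0(f)=\big(2^{-j/2}F_j(f^{(j)})\big)_{j\ge1},\qquad\mathcal T(f)=\mathcal T_0(f)+2f.$$
Then $\|\mathcal T_0(f)\|\le\|f-\bar z\|$, so $\mathcal T_0$ is weakly continuous on $\mathcal E$. It is $1$-Lipschitz on $\mathcal A$. Hence $\mathcal T$ is $3$-Lipschitz and $1$-strongly monotone on $\mathcal A$. The map $f\mapsto P_{\mathcal A}(f-\frac19\mathcal T(f))$ is a contraction of $\mathcal A$, and its fixed point gives $(\mathcal T1)$.

For $g\in\mathcal E$, let $g^{[j]}$ be the function $\bar z$ with its $j$th piece replaced by a rescaled copy of $g$. Apply Lemma 3.4, translated and normalized in the same way as $F_j$, to the map that sends $g$ to $2^{j/2}$ times the $j$th component of $\mathcal S(g^{[j]})-2g^{[j]}$. If $y,w$ are the resulting points, then $y_j=y^{[j]}$ and $w_j=w^{[j]}$ have the stated properties. $\square$

With the convention $0\log0=0$, define the compact convex set
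$$K_*=\operatorname{conv}\big(\{(r,r\log r,0):0\le r\le1\}\cup\{(0,0,\pm1)\}\big)\subset\mathbb R^3.$$

**Theorem 3.6.** In each case below there is an operator $\mathcal T$, satisfying $(\mathcal T1)$–$(\mathcal T4)$ and strongly monotone on $\mathcal A$, with the following property. For every weakly continuous $\mathcal S:\mathcal E\to\mathcal E$ that equals $\mathcal T$ on $\mathcal A$, there are bounded sequences $y_j\in\mathcal A$ and $w_j\in\mathcal E$ such that $0<t_j=\|w_j-y_j\|\to0$, while $d_j=\|\mathcal S(w_j)-\mathcal S(y_j)\|$ behaves as stated.

(i) If $\operatorname{rec}K$ is not a linear subspace, then $\liminf d_j>0$.

(ii) If $K$ is not affine and a positive function $\omega(t)=o(t^{2/3})$, $t\downarrow0$, is given in advance, then $d_j/\omega(t_j)\to\infty$.

(iii) If $K=K_*$, then $d_j/t_j^\alpha\to\infty$ for every $\alpha>1/2$.

**Proof.** For (i) and (ii), take $z,u,v$ from Lemma 2.2. Let $\eta>0$ satisfy $z+\eta v\in K$, and let $G$ be an event of probability $1/n$. Then
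$$a=nu/\eta,\qquad Y=\eta v\mathbf 1_G,\qquad V=a\mathbf 1_G$$
satisfy (3.5) and (3.6). With parameters $n_j$ and $\eta_j$, Lemma 3.5 gives
$$\|y_j-\bar z\|=\frac{\eta_j|v|}{2^{j/2}n_j},\qquad t_j=\frac{\eta_j|v|}{2^{j/2}n_j^{3/2}},\qquad d_j\ge\frac{c_0\eta_j}{2^{j/2}n_j|u|}-2t_j. \tag{3.11}$$

**Case (i):** Here $v\in\operatorname{rec}K$, so every $\eta>0$ is allowed. Take $n_j=j+3$ and $\eta_j=2^{j/2}n_j$. Then $\|y_j-\bar z\|=|v|$, $t_j\to0$ and $\liminf d_j\ge c_0/|u|$.

**Case (ii):** Take $\eta_j=1$. Then (3.11) gives $d_j\ge c_K2^{-j/6}t_j^{2/3}-2t_j$ with $c_K>0$. The number $t_j$ does not depend on $\mathcal S$ and tends to zero as $n_j\to\infty$. We can therefore fix $n_j$ so large that this lower bound exceeds $j\,\omega(t_j)$.

**Case (iii):** Let $r=n^{-1/2}$, let $\varepsilon$ be a symmetric random sign, and put
$$z=(r,r\log r,0),\qquad a=r^{-1}(-1-\log r,\,1,\,0),\qquad V=(0,0,\varepsilon),\qquad Y=V-z.$$
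The function $\langle a,\cdot-z\rangle$ is nonnegative on the curve defining $K_*$, because $r\mapsto r\log r$ is convex. It equals $1$ at $(0,0,\pm1)$. Hence $|x_3|\le\langle a,x-z\rangle$ on $K_*$, which gives (3.5). Condition (3.6) holds because $\mathbb EV=0$, $\mathbb EY=-z$, $|V|=1$ and $|a|^2\ge n$.

Take $r_j=2^{-j^2}$. Then $|z_j|=r_j^{1+o(1)}$, $|a_j|=r_j^{-1+o(1)}$ and $2^{-j/2}=r_j^{o(1)}$. Lemma 3.5 gives $t_j=r_j^{2+o(1)}$ and $d_j\ge r_j^{1+o(1)}$, as required. $\square$

**Corollary 3.7.** Consider all Lipschitz, weakly continuous maps $\mathcal A\to\mathcal E$, with $\mathcal A$ as in (1.4).

(i) Each has a weakly continuous extension that is uniformly continuous on bounded sets if and only if $\operatorname{rec}K$ is a linear subspace.

(ii) Each has a weakly continuous Lipschitz extension if and only if $K$ is affine.

**Proof.** Part (i) follows from Theorems 3.2 and 3.6(i). If $K$ is affine, then $P_{\mathcal A}$ is affine and nonexpansive, so $\mathcal T\circ P_{\mathcal A}$ is the required extension. Otherwise apply Theorem 3.6(ii) with $\omega(t)=t$. $\square$

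## 4 Illustrations

**Example 4.1.** Let $K=[0,\infty)$, so that (VIP) is a complementarity problem in $L^2(0,1)$. By Theorem 3.6(i), there is a strongly monotone problem for which no weakly continuous redefinition satisfies (1.3) for all bounded sequences with $y_n\in\mathcal A$. Consequently, no retraction onto the positive cone of $L^2(0,1)$ is both weakly continuous and uniformly continuous on bounded sets.

The positive cone of $\ell_2$ behaves differently. Its metric projection acts coordinatewise and is weakly continuous, so $\mathcal T\circ P_{\mathcal A}$ keeps both weak continuity and the Lipschitz constant.

**Example 4.2.** Let $K=[1,5]^4$, the box of [14, Example 4.3], now imposed pointwise on a control $f\in L^2((0,1);\mathbb R^4)$. Every operator satisfying $(\mathcal T3)$ and $(\mathcal T4)$ can be redefined outside $\mathcal A$ so that $(\mathcal T4)$ is kept and (3.3) holds with $\alpha=2/3$. This secures (1.3).

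Theorem 3.6(ii), with $\omega(t)=t^{2/3}/\log(e+1/t)$, gives a single operator for which no larger exponent is possible. In particular, (1.2) cannot always be secured for all pairs in $\mathcal E\times\mathcal A$.

**Example 4.3.** For every compact convex $K$ with more than one point, the supremum of the exponents that work for all operators lies in $[1/2,2/3]$. It equals $2/3$ for boxes and Euclidean balls, and $1/2$ for $K_*$. We do not determine it for other sets.

These results concern the operator. The sequences in Theorem 3.6 are not claimed to be iterates of (1.1), so they do not show that the method diverges. They show that, for every non-affine $K$, requiring the Lipschitz condition on all of $\mathcal E$ together with $(\mathcal T4)$ excludes some problems allowed by $(\mathcal T1)$–$(\mathcal T4)$, however the operator is redefined outside $\mathcal A$.

## References

[1] J. Azéma and M. Yor, *Une solution simple au problème de Skorokhod*, Séminaire de Probabilités XIII, Lecture Notes in Math. **721**, Springer, 1979, 90–115.

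[2] Y. Benyamini, *Simultaneously continuous retractions on the unit ball of a Banach space*, J. Approx. Theory **38** (1983), 28–42.

[3] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

[4] F. John and L. Nirenberg, *On functions of bounded mean oscillation*, Comm. Pure Appl. Math. **14** (1961), 415–426.

[5] S.K. Kim and H.J. Lee, *Simultaneously continuous retraction and Bishop–Phelps–Bollobás type theorem*, arXiv:1308.1638.

[6] M.D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math. **22** (1934), 77–108.

[7] G.M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Ekonom. i Mat. Metody **12** (1976), 747–756.

[8] N. Littlestone, *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*, Machine Learning **2** (1988), 285–318.

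[9] E. Matoušková, *Extensions of continuous and Lipschitz functions*, Canad. Math. Bull. **43** (2000), 208–217.

[10] A. Naor, *Uniform nonextendability from nets*, arXiv:1506.05391.

[11] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, Berlin, 1999.

[12] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[13] N.Th. Varopoulos, *A probabilistic proof of the Garnett–Jones theorem on BMO*, Pacific J. Math. **90** (1980), 201–221.

[14] N. Wairojjana, K. Muangchoo and N. Pakkaranang, *A strongly convergent extragradient method with non-monotone self adaptive step size rule for solving pseudomonotone variational inequalities in a real Hilbert space*, Int. J. Nonlinear Anal. Appl. **13** (2022), no. 2, 2651–2668.
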